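\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Probability Flow ODEs without Early Stopping:\\ Convergence and Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation (TV) guarantees for diffusion samplers on low-dimensional data compare the output with a blurred version of the data, and they deteriorate as the blur is removed. This paper studies when the blur can be removed for the probability flow ODE sampler (DDIM) with exact scores. The answer is rectifiability, the measure-theoretic form of the manifold hypothesis. For every bounded rectifiable distribution, the TV error vanishes with the relative step size, uniformly over schedules and terminal noise levels, and the limit of the iterates is close in TV to the singular data distribution itself. No curvature bound or regularity of the density is needed. Conversely, for distributions with positive and finite local densities, the limiting worst-case value of the trajectory-wise TV error is exactly the mass of the unrectifiable part. If the dimension is not an integer, even the ordinary TV error tends to one along a random schedule, however small its steps.
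\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models generate data by starting from Gaussian noise and lowering the noise level in small steps, guided by the score functions of the noisy data. The probability flow ODE sampler \cite{songsde}, in the discretization known as DDIM \cite{ddim}, does so deterministically. With accurate scores, $T$ steps give TV error $\widetilde O(d/T)$ in dimension $d$ \cite{lwcc}. Tang and Yan \cite{ty} and, independently, Liang, Huang and Chen \cite{lhc} improved this to $\widetilde O(k/T)$, where $k$ is an intrinsic dimension defined by covering numbers of the support.

These theorems rely on early stopping: their target is the data plus a small amount of Gaussian noise. Indeed, every iterate has a density and low-dimensional data do not, so the TV distance between the two is one. The only candidate for a true sample is the limit of the iterates as the noise level tends to zero. Existing bounds say nothing about its TV error. At relative step size $h$ they charge roughly $kh$ for each halving of the noise level, and there are infinitely many halvings.

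The theory also leaves the role of the manifold hypothesis unclear. That hypothesis motivates the whole line of work, but covering numbers do not distinguish a curve from a one-dimensional Cantor set. Does the sampler distinguish them? For which data can it be run all the way to zero noise?

\paragraph{Our contributions.}
We show that the dividing line is \emph{rectifiability}, which means that the data have densities on countably many Lipschitz surfaces, possibly of different dimensions. For rectifiable data, the errors made at infinitely many small scales have a small total effect. Consequently the limit of the iterates approximates the data in TV, and in particular lies exactly on those surfaces with high probability. The proof does not add the errors in absolute value. It identifies their leading part as a singular integral and uses its cancellation. In the other direction, under a standard density assumption, the likelihood ratio between the sampler and the noisy data can stay bounded only on the rectifiable part. Together these results give an exact formula for the limiting trajectory-wise error.

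\section{Set-up}

\paragraph{Forward process.}
Let $\mu=p_{\mathsf{data}}$ be a probability measure on $\R^d$. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, in the dimension dictated by context, and put $p_\sigma=\mu*\gamma_\sigma$. The usual forward variable $X_t=\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}\,\overline W_t$, divided by $\sqrt{\overline\alpha_t}$, has law $p_\sigma$ with $\sigma^2=(1-\overline\alpha_t)/\overline\alpha_t$. We use this scaling throughout.

\paragraph{Score functions.}
Scores are exact in this paper. We write
\[
z_\sigma=-\sigma\nabla\log p_\sigma,\qquad m_\sigma(x)=x-\sigma z_\sigma(x),\qquad \Sigma_\sigma=\nabla m_\sigma .
\]
Thus $m_\sigma(x)$ and $\sigma^2\Sigma_\sigma(x)$ are the posterior mean and covariance of $X_0$ given $X_0+\sigma Z=x$, where $Z\sim\mathcal N(0,I_d)$. These objects make sense for any nonzero measure of polynomial growth, and they are real analytic in $(x,\sigma)$.

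\paragraph{Probability flow ODE.}
A \emph{schedule} is a decreasing sequence $\sigma_0>\sigma_1>\cdots$ of positive numbers that is finite or tends to zero. Put $h_n=1-\sigma_{n+1}/\sigma_n$ and $a_n=h_n/(1-h_n)$. The \emph{mesh} is $\sup_nh_n$ and is always at most $1/2$. The sampler is the Euler scheme for $\mathrm dx/\mathrm d\sigma=z_\sigma(x)$:
\begin{equation}\label{eq:ddim}
Y_{n+1}=\phi_{\sigma_n,\sigma_{n+1}}(Y_n),\qquad \phi_{\sigma,s}=m_\sigma+s\,z_\sigma .
\end{equation}
This is the sampler of \cite{ty}, with its coefficients $\eta_t^\star$, in the present scaling. For $0<s\le\sigma$ we have $\nabla\phi_{\sigma,s}=(s/\sigma)I+(1-s/\sigma)\Sigma_\sigma\succeq(s/\sigma)I$, so $\phi_{\sigma,s}$ is a diffeomorphism with $(\sigma/s)$-Lipschitz inverse. Unless stated otherwise, $Y_0\sim\mathcal N(0,\sigma_0^2I)$. Let $q_n$ be the density of $Y_n$. For an infinite schedule, let $Y_\infty=\lim_nY_n$ when the limit exists, and $Y_\infty=0$ otherwise.

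\paragraph{Error criteria.}
The TV error at step $n$ is $\TV(q_n,p_{\sigma_n})=\E(1-p_{\sigma_n}(Y_n)/q_n(Y_n))_+$. Its \emph{trajectory-wise} version is
\[
\TV^*=\E\Big[\sup_n\Big(1-\frac{p_{\sigma_n}(Y_n)}{q_n(Y_n)}\Big)_+\Big].
\]
This is the quantity controlled by the argument of \cite{ty}, which bounds the density ratio along whole trajectories. It dominates $\sup_n\TV(q_n,p_{\sigma_n})$. By Lemma~\ref{lem:basic} below, it also dominates $\TV(\mathsf{Law}(Y_\infty),\mu)$.

\paragraph{Notation.}
We identify densities with measures, write $T_\#\nu$ for an image measure, and write $\mathcal H^k$ for Hausdorff measure. Given a point $y$ and an exponent $k$, the blow-up of $\mu$ is $\mu_{y,r}(S)=r^{-k}\mu(y+rS)$. A \emph{tangent measure} at $y$ is a vague limit of $\mu_{y,r}$ along a sequence $r\to0$. A measure is \emph{flat} if it is a positive multiple of Lebesgue measure on a linear subspace (a point mass if the subspace is $\{0\}$). Constants $C$ never depend on the schedule.

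\section{Main results}

\begin{assumption}\label{as:bounded}
The support of $\mu$ lies in the ball $B(0,R)$.
\end{assumption}

\begin{definition}[Rectifiability]
A measure is \emph{rectifiable} if it is a countable sum of measures, each absolutely continuous with respect to $\mathcal H^k$ on some rotated $k$-dimensional Lipschitz graph. The integer $k\in\{0,\dots,d\}$ may vary from term to term. The \emph{unrectifiable mass} of $\mu$ is
\[
\mathsf U(\mu)=1-\sup\{\mu(S):\mu|_S\text{ is rectifiable}\}.
\]
\end{definition}

Here $0$-dimensional graphs are points and the $d$-dimensional graph is $\R^d$. Any distribution with densities on a countable union of $C^1$ manifolds is rectifiable. Corners, intersections and arbitrary integrable densities are allowed.

We consider two worst-case errors. Let $\mathsf E(h)$ be the supremum of $\TV^*$ over all schedules with mesh at most $h$ and $\sigma_0\ge1/h$. Let $\tau(s)$ be the supremum of $\TV^*$ over all schedules with $\sigma_0\le s$, when the sampler starts from $Y_0\sim p_{\sigma_0}$. Neither supremum restricts the number of steps or the terminal noise level, and $\tau$ allows steps as large as $h_n=1/2$.

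\begin{theorem}\label{thm:direct}
Under Assumption~\ref{as:bounded}, $\lim_{s\to0}\tau(s)\le\mathsf U(\mu)$. Moreover, every schedule of mesh $h$ satisfies
\begin{equation}\label{eq:main}
\TV^*\le\frac R{\sigma_0}+8h\Big(\frac{R^2}{s^2}+\frac{R^4}{s^4}\Big)+\tau(s)\qquad\text{for all }s>0.
\end{equation}
Hence $\lim_{h\to0}\mathsf E(h)\le\mathsf U(\mu)$. In particular, if $\mu$ is rectifiable, then uniformly over infinite schedules with mesh at most $h$ and $\sigma_0\ge1/h$,
\[
\sup_n\TV(q_n,p_{\sigma_n})\to0\qquad\text{and}\qquad\TV\big(\mathsf{Law}(Y_\infty),\mu\big)\to0\qquad\text{as }h\to0 .
\]
\end{theorem}

For the converse we assume that the data have a local dimension in the following sense.

\begin{assumption}\label{as:density}
For $\mu$-almost every $y$ there is a real number $k=k(y)\ge0$ with
\[
0<\liminf_{r\to0}r^{-k}\mu(B(y,r))\le\limsup_{r\to0}r^{-k}\mu(B(y,r))<\infty .
\]
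\end{assumption}

All rectifiable measures satisfy this assumption, as do the natural measures on self-similar sets with the open set condition. The converse holds for a typical schedule, drawn without knowledge of $\mu$. Fix $h\in(0,1/2]$ and $\sigma_0>0$, and put $\rho=1-h$ and $r_n=\sigma_0\rho^n$. The \emph{random schedule} contains every $r_n$. Independently in each block $(r_{n+1},r_n)$, draw two independent uniform points $s>s'$, insert $s'$, and insert $s$ with probability $1/2$. All errors are computed conditionally on the schedule.

\begin{theorem}\label{thm:converse}
Under Assumptions~\ref{as:bounded} and~\ref{as:density}, the following hold for every $h$ and $\sigma_0$.
\begin{enumerate}
\item[(a)] Almost surely the random schedule has $\TV^*\ge\mathsf U(\mu)$. Consequently
\[
\lim_{h\to0}\mathsf E(h)=\mathsf U(\mu),
\]
and $\mathsf E(h)\to0$ if and only if $\mu$ is rectifiable.
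\item[(b)] Suppose that $k(y)$ is a constant $k$ and that, at almost every point, no tangent measure is flat. The latter is automatic if $k$ is not an integer. Then the TV distance between $p_{r_n}$ and the law of the iterate at level $r_n$ tends to one in probability.
\end{enumerate}
\end{theorem}

The theorems are proved in Sections~\ref{sec:direct} and~\ref{sec:converse}. We note two implications.
\begin{itemize}
\item \textit{Fine scales are cheap on rectifiable data.} Below a noise level that depends only on $\mu$ and the tolerance, the sampler may halve the noise at every step, forever. Each further bit of precision costs one score evaluation, and the earlier steps never need refining.
\item \textit{Covering numbers do not decide the matter.} The uniform measures on a segment and on the four-corner Cantor set both have $k=1$, with covering numbers of order $1/\varepsilon$. The TV error is uniformly small for the first. It tends to one for the second, which has no flat tangent measure.
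\end{itemize}

For smoother data the remainder is polynomially small by a much simpler argument, and the rate of \cite{ty} transfers to the data itself. With exact scores, \cite[Theorem 1]{ty} bounds the TV error by $c(k+\log d)\log^3T/T$ for a $T$-step schedule that ends at $1-\overline\alpha_1=T^{-c_0}$, where $c_0$ is any sufficiently large constant. It assumes that the support has polynomial radius and metric entropy $O(k\log T)$ at a polynomially small scale.

\begin{corollary}\label{cor:rate}
Let $\mu$ have a positive $\beta$-H\"older density on a compact $k$-dimensional $C^{1,\beta}$ manifold without boundary, $k\ge1$. Run the schedule of \cite{ty} with $c_0$ large enough, and then halve the noise level at every step. For all large $T$,
\[
\TV\big(\mathsf{Law}(Y_\infty),\mu\big)\le2c\,(k+\log d)\log^3T/T .
\]
\end{corollary}

Finally, we compare with earlier work. Later TV bounds allow more flexible coefficients \cite{cjl}, use rate-distortion quantities \cite{ab}, or reduce the cost to $\widetilde O(\sqrt k)$ with a different sampler \cite{settling}. They still concern a smoothed target. Zhang \cite{zhang} studies accuracy uniformly in the terminal noise level, including explicit orders for Gaussian models. Recovery of the data \emph{support} is studied in \cite{pid,ainr}, and Wasserstein convergence under the manifold hypothesis in \cite{db}. Cont \cite{cont} shows that the continuous flow can be singular at zero noise even for a sphere. To our knowledge, neither TV convergence to general rectifiable data nor a converse was known. The closest mathematical relatives are the characterizations of rectifiability by singular integrals \cite{mp} and by square functions \cite{dor,tolsa}, which guided our approach.

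\section{Proof of Theorem~\ref{thm:direct}}\label{sec:direct}

\subsection{Step 1: preliminaries}

Call a measure $\underline q_0\le q_0$ \emph{admissible} if its images $\underline q_n$ under the sampler satisfy $\underline q_n\le p_{\sigma_n}$ for all $n\ge0$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] There is a largest admissible measure, and its mass is $1-\TV^*$.
\item[(ii)] If a schedule is cut at $\sigma_j$ and the second part is restarted from $p_{\sigma_j}$, then $\TV^*$ is at most the sum of its values on the two parts.
\item[(iii)] For an infinite schedule and admissible $\underline q_0$, the iterates converge $\underline q_0$-almost everywhere, and the image $\underline q_\infty$ under the limit map satisfies $\underline q_\infty\le\mu$. Hence $\TV(\mathsf{Law}(Y_\infty),\mu)\le\TV^*$.
\item[(iv)] The single step $n$, started from $p_{\sigma_n}$, has $\TV^*\le2h_n^2(R^2/\sigma_n^2+R^4/\sigma_n^4)$.
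\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

We have $\TV(\gamma_{\sigma_0},p_{\sigma_0})\le R/\sigma_0$ and $\sum_{\sigma_n>s}h_n\sigma_n^{-j}\le\int_{s/2}^\infty\sigma^{-j-1}\dd\sigma$ for $j=2,4$. So (ii) and (iv) give \eqref{eq:main}. It remains to bound $\lim\tau(s)$, and by monotone convergence finite schedules suffice.

Fix a sequence of finite schedules $\sigma_0>\dots>\sigma_N$ with $\sigma_0\to0$, each started from $q_0=p_{\sigma_0}$. All $o(1)$ terms refer to this sequence and are uniform in $n\le N$. Draw $y\sim\mu$ and $Z\sim\gamma_1$ independently, set $x_N=y+\sigma_NZ$, and define $x_{N-1},\dots,x_0$ by inverting \eqref{eq:ddim}. Put $\ell_n=\log(p_{\sigma_n}/q_n)(x_n)$. Since $\ell_0=0$ and $x_N\sim p_{\sigma_N}$,
\[
1-\TV^*=\E\exp\big(\min_n\ell_n-\ell_N\big).
\]
It therefore suffices to prove the following for each $k$-dimensional Lipschitz graph $\Gamma$, where $\mu_\Gamma$ is the part of $\mu$ that is absolutely continuous with respect to $\mathcal H^k|_\Gamma$:
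\begin{equation}\label{eq:goal}
\max_n|\ell_n|\to0\quad\text{in }(\mu_\Gamma\otimes\gamma_1)\text{-measure}.
\end{equation}

Introduce the local coordinates $\zeta_n=(x_n-y)/\sigma_n$ and the convex functions
\[
\Lambda_\sigma(\zeta)=\log\int\varphi_\zeta\dd\mu_{y,\sigma},\qquad\varphi_\zeta(x)=e^{\langle\zeta,x\rangle-|x|^2/2}.
\]
A subscript $n$ will stand for $\sigma_n$. Since $p_\sigma(y+\sigma\zeta)=(2\pi)^{-d/2}\sigma^{k-d}e^{\Lambda_\sigma(\zeta)-|\zeta|^2/2}$, the update and the change of variables formula read
\begin{align}
\zeta_{n+1}&=\zeta_n+a_n\nabla\Lambda_n(\zeta_n),\qquad\zeta_N=Z,\label{eq:zeta}\\
\ell_n&=\Big[\Lambda_j(\zeta_j)-\tfrac12|\zeta_j|^2\Big]_{j=0}^{j=n}+\sum_{j<n}\log\frac{\det(I+a_j\nabla^2\Lambda_j(\zeta_j))}{(1+a_j)^k}.\label{eq:ell}
\end{align}
Convexity also gives
\begin{equation}\label{eq:nonexp}
|\zeta_n|\le|\zeta_{n+1}|+a_n|\nabla\Lambda_n(0)|.
\end{equation}

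If $k=0$, then $y$ is an atom. On bounded sets, $\Lambda_\sigma\to\log\mu(\{y\})$ and
\[
|\nabla\Lambda_\sigma|+|\nabla^2\Lambda_\sigma|\le C\int\min\{|x-y|/\sigma,\ \sigma/|x-y|\}\dd\mu(x).
\]
The right side is integrable for $\mathrm d\sigma/\sigma$ and changes by at most a factor of two within a step. Thus $\zeta_n=Z+o(1)$ and $\ell_n=o(1)$. From now on $k\ge1$ and, after a rotation, $\Gamma=\{(u,A(u)):u\in\R^k\}$ with $A$ Lipschitz and compactly supported. We write $y=(u,A(u))$.

\subsection{Step 2: linearizing the score}

The score near $y$ depends on all of $\mu$, including mass off the graph. For $x=(u',w')$ let $\delta=\delta(x)=|w'-A(u')|$ be its height, and define on $\R^k$
\[
g_\sigma(u)=\int_{\delta>\sigma}\gamma_\delta(u-u')\dd\mu(x),\qquad\sigma\ge0.
\]
The next lemma replaces $\mu$ by a bounded density on the graph, up to a summable error.

\begin{lemma}\label{lem:graph}
For every $\varepsilon>0$ there are $M\ge1$, an integrable $f:\R^k\to[0,M]$, and a set $G\subset\R^k$ above which lies all but $\varepsilon$ of $\mu_\Gamma$, with the following properties. For $u\in G$ we have $f(u)-g_0(u)\ge2/M$, and
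\[
\bigg|\int\varphi\dd\mu_{y,\sigma}-\int_{\R^k}\varphi\Big(v,\frac{A(u+\sigma v)-A(u)}\sigma\Big)\big(f(u+\sigma v)-g_\sigma(u)\big)\dd v\bigg|\le e_\sigma(u)
\]
whenever $|\varphi(x)|+|\nabla\varphi(x)|\le e^{-|x|}$. Here $\int_0^1e_\sigma(u)\dd\sigma/\sigma<\infty$, and $e_\sigma\le Ce_{\sigma'}$ when $\sigma/\sigma'\in[1/2,2]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:graph}.\end{proof}

Fix such $M,f,G$. It is enough to prove \eqref{eq:goal} above $G$. For all $u\in\R^k$ define
\[
f_\sigma=f*\gamma_\sigma,\qquad L_\sigma=\nabla A*\gamma_\sigma,\qquad\theta_\sigma=\max\{1/M,\ f_\sigma-\min(g_\sigma,M)\}.
\]
Let $P_\sigma$ be the orthogonal projection onto the graph of the linear map $L_\sigma$, and let $P_\sigma^\perp=I-P_\sigma$. The deviation from flatness is the pair $\Xi_\sigma(u)=(\Xi^f,\Xi^A)$ of functions of $v\in\R^k$ given by
\[
\Xi^f(v)=f(u+\sigma v)-f_\sigma(u),\qquad\Xi^A(v)=\frac{A(u+\sigma v)-A(u)}\sigma-L_\sigma(u)v .
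\]
We view it in the Hilbert space $\mathbb H$ with squared norm $\|\varpi\Xi^f\|_{H^{-1/2}}^2+\|\varpi\Xi^A\|_{H^{1/2}}^2$, where $\varpi(v)=e^{-|v|^2/8}$. Put $\alpha_\sigma(u)=\|\Xi_\sigma(u)\|_{\mathbb H}$, which is uniformly bounded.

\begin{lemma}\label{lem:expand}
For almost every $u\in G$ we have $\alpha_\sigma\to0$ as $\sigma\to0$ and, in $C^2$ on every fixed ball,
\begin{equation}\label{eq:expand}
\Lambda_\sigma(\zeta)=c_\sigma+\tfrac12|P_\sigma\zeta|^2+E_\sigma(\zeta)+O(\alpha_\sigma^2+e_\sigma).
\end{equation}
Here $c_\sigma$ has a finite limit, and $E_\sigma(\zeta)=\langle\mathcal K(\zeta,L_\sigma,\theta_\sigma),\Xi_\sigma\rangle$ for a fixed smooth $\mathbb H$-valued function $\mathcal K$. For fixed $P_\sigma\zeta$, the function $E_\sigma$ is affine in $P_\sigma^\perp\zeta$. Finally, $|s\partial_sP_s|\le C\alpha_\sigma$ for $s\in[\sigma/2,\sigma]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:expand}.\end{proof}

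To compare normal directions at different scales we use Kato's parallel transport \cite{kato}. With dots denoting $\sigma\partial_\sigma$, let $O_\sigma$ be the orthogonal matrices solving $\dot O=(\dot PP-P\dot P)O$ with $O=I$ at $\sigma=1$. Put $Q_\sigma=O_\sigma^\top P_\sigma^\perp$. Since $\dot P=P\dot PP^\perp+P^\perp\dot PP$,
\begin{equation}\label{eq:kato}
Q^\top Q=P^\perp,\qquad\dot Q=-O^\top P^\perp\dot PP .
\end{equation}

\subsection{Step 3: cancellation across scales}

In general $\alpha_\sigma$ is only square integrable for $\mathrm d\sigma/\sigma$, so the terms linear in $\Xi$ require cancellation. For a function $\Psi$ on $\R^k$ with values in a Hilbert space, write
\[
[\Psi]^2=\iint\frac{|\Psi(u)-\Psi(u')|^2}{|u-u'|^{k+1/2}}\dd u\dd u'.
\]
For $\Psi\in L^2$, the seminorm $[\Psi]$ is a constant multiple of $\||\nabla|^{1/4}\Psi\|_{L^2}$.

\begin{lemma}\label{lem:envelope}
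There is a function $\epsilon(\sigma)$ with $\int_0^1\epsilon(\sigma)^2\dd\sigma/\sigma<\infty$ and $\epsilon(\sigma')\le\max(\sigma/\sigma',\sigma'/\sigma)^{1/8}\epsilon(\sigma)$ such that
\begin{equation}\label{eq:lp}
\big\||\sigma\nabla|^\beta\Xi_\sigma\big\|_{L^2(\R^k;\mathbb H)}\le C\epsilon(\sigma)\qquad\text{for }|\beta|\le1/4 .
\end{equation}
Call a family $\Psi_\sigma$ \emph{regular} if $|\Psi_\sigma|\le C$ and $[\Psi_\sigma]\le C\sigma^{-1/4}\epsilon(\sigma)$ for $\sigma\le1$. Then $\Xi_\sigma$, $L_\sigma$, $\theta_\sigma$ and $Q_\sigma$ are regular.
\end{lemma}
\begin{proof}See Appendix~\ref{app:envelope}.\end{proof}

Regularity is preserved by products and by Lipschitz functions. We use the same word for families defined only at the levels $\sigma_n$.

\begin{lemma}\label{lem:max}
Let $\Psi_n$ be regular and $\mathbb H$-valued, and put $S_n=\sum_{j<n}h_j\langle\Psi_j,\Xi_j\rangle$. Then $[S_n]\le C\sigma_n^{-1/4}\epsilon(\sigma_n)$, and for every $t>0$,
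\[
\big|\{u:\max_n|S_n(u)|\ge t\}\big|\le C_t\int_0^{\sigma_0}\epsilon(\sigma)^2\frac{\mathrm d\sigma}\sigma .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:max}.\end{proof}

We apply this coordinatewise to
\begin{gather*}
B_n=\sum_{j<n}a_jQ_j\nabla E_j(0),\qquad B'_n=\sum_{j<n}h_jQ_j\nabla\Delta E_j(0),\\
B''_n=\sum_{j<n}h_j\big(\Delta E_j(0)+\langle Q_j\nabla\Delta E_j(0),B_j\rangle\big).
\end{gather*}
The first two sums have the required form. In the third, replace $B_j$ by its projection onto the unit ball. This is regular by Lemma~\ref{lem:max}, and it agrees with $B_j$ for all $j$ outside a set of measure $o(1)$. Also $\int\sum_nh_n\alpha_n^2\dd u=o(1)$ by \eqref{eq:lp}. To prove convergence in measure we may pass to a subsequence. So we may assume that, for almost every $u\in G$,
\begin{equation}\label{eq:small}
\max_n\big(|B_n|+|B_n'|+|B_n''|+\alpha_n+e_n\big)+\sum_nh_n(\alpha_n^2+e_n)=o(1).
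\end{equation}

\subsection{Step 4: bounding the density ratio}

Fix such a $u$, and fix $Z$ with $|Z|\le K$, where $K\ge1$. Put $t_n=|P_n\zeta_n|$ and $\eta_n=Q_n\zeta_n$, so that $|\zeta_n|^2=t_n^2+|\eta_n|^2$.

Suppose for the moment that $|\zeta_j|\le3K$ for all $j\ge n$. For these $j$, \eqref{eq:zeta} and \eqref{eq:expand} give $P_j\zeta_{j+1}=(1+a_j)P_j\zeta_j+O(h_j(\alpha_j+e_j))$. As $|P_{j+1}-P_j|\le Ch_j\alpha_j$,
\[
t_j\le(1-h_j)t_{j+1}+Ch_j(\alpha_j+e_j).
\]
Thus $t_j\le K$ eventually. By convexity, $t_j^2\le(1-h_j)t_{j+1}^2+Ch_j(\alpha_j+e_j)^2$. Summing shows that $\sum_{j\ge n}h_jt_{j+1}^2$, and hence $\sum_{j\ge n}h_jt_j^2$, is bounded. By Cauchy--Schwarz and \eqref{eq:small}, the quantities
\[
\omega_j=h_j(\alpha_jt_j+\alpha_j^2+e_j)\qquad\text{satisfy}\qquad\sum_{j\ge n}\omega_j=o(1).
\]

For $s\in[\sigma_{j+1},\sigma_j]$ we have $|P_s\zeta_{j+1}|\le C(t_j+\alpha_j+e_j)$, so \eqref{eq:kato} gives $(Q_{j+1}-Q_j)\zeta_{j+1}=O(\omega_j)$. The normal gradient of $E_j$ depends only on $P_j\zeta$, so $a_jQ_j\nabla\Lambda_j(\zeta_j)=a_jQ_j\nabla E_j(0)+O(\omega_j)$. Therefore
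\begin{equation}\label{eq:eta}
(\eta_{j+1}-B_{j+1})-(\eta_j-B_j)=O(\omega_j).
\end{equation}
It follows that $\eta_n=\eta_N+o(1)$ and $|\zeta_n|\le2K$. By \eqref{eq:nonexp}, $|\zeta_{n-1}|\le3K$. Backward induction from $n=N$ now justifies the supposition for every $n$.

We turn to \eqref{eq:ell}. By \eqref{eq:expand}, $\Lambda_j(\zeta_j)-\frac12|\zeta_j|^2=c_j-\frac12|\eta_j|^2+o(1)$, so the bracket in \eqref{eq:ell} is $o(1)$. Expand the determinant around $I+a_jP_j$, using $P_j^\perp\nabla^2E_jP_j^\perp=0$ and $a_j/(1+a_j)=h_j$:
\begin{align*}
\log\frac{\det(I+a_j\nabla^2\Lambda_j(\zeta_j))}{(1+a_j)^k}&=h_j\Delta E_j(\zeta_j)+O(\omega_j)\\
&=h_j\big(\Delta E_j(0)+\langle Q_j\nabla\Delta E_j(0),\eta_j\rangle\big)+O(\omega_j).
\end{align*}
The second line holds because $\Delta E_j$ is affine in the normal variable. Hence
\[
\ell_n=B_n''+\sum_{j<n}\langle B'_{j+1}-B'_j,\ \eta_j-B_j\rangle+o(1).
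\]
The sequence $\eta_j-B_j$ is bounded and has total variation $o(1)$ by \eqref{eq:eta}. Summation by parts and \eqref{eq:small} give $\max_n|\ell_n|=o(1)$. This proves \eqref{eq:goal} and the theorem.\qed

\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

\subsection{Step 1: a rigidity property}

If some nonzero portion of the noisy data is transported in the same way by all schedules, then the data are flat.

\begin{lemma}\label{lem:rigid}
Let $\nu$ be a measure of polynomial growth with $0$ in its support, and let $p_s$ and $\phi_{s,s'}$ be defined from $\nu$. Suppose that measures $q_s\le p_s$, $0<s\le1$, satisfy $q_1\ne0$ and
\[
(\phi_{s,s'})_\#q_s=q_{s'}\qquad\text{whenever }\rho^{j+1}\le s'\le s\le\rho^j\text{ for some integer }j\ge0.
\]
Then $\nu$ is flat.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

\subsection{Step 2: averaging over the schedule}

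As in Kakutani's work on product measures \cite{kak}, we use square roots of densities. A diffeomorphism $\phi$ acts unitarily on $L^2(\R^d)$ by $v\mapsto(v/\sqrt{\det\nabla\phi})\circ\phi^{-1}$, which sends $\sqrt q$ to $\sqrt{\phi_\#q}$. Let $\xi_n$ denote the random choices in block $n$, with levels measured in units of $r_n$. The $\xi_n$ are i.i.d. Let $U_n=U_n(\xi_n)$ be the unitary operator of the whole block.

\begin{lemma}\label{lem:average}
Let $v_0\in L^2(\R^d)$ be a measurable function of the entire schedule with $\|v_0\|\le1$. Put $v_{n+1}=U_nv_n$, $w_n=\E v_n$ and $\widehat w_n=\E[v_n\mid\xi_n]$. Then
\[
D_n(x)=\E\big[(\widehat w_n-w_n)(x)^2+(U_n\widehat w_n-w_{n+1})(x)^2\big]\qquad\text{satisfies}\qquad\sum_n\int D_n\le3 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:average}.\end{proof}

\subsection{Step 3: proof of part (a)}

Apply Lemma~\ref{lem:average} with $v_0^2$ equal to the largest admissible density. Then $v_n$, $w_n$ and $\widehat w_n$ lie between $0$ and $\sqrt{p_{r_n}}$. Moreover, the image of $\widehat w_n^2$ at any level $s$ used in block $n$ is at most $p_s$. By Lemma~\ref{lem:basic}(iii), $\E v_n^2$ converges weakly to $\E\underline q_\infty=\kappa\mu$ for some function $0\le\kappa\le1$. We claim that all tangent measures are flat at almost every $y$ with $\kappa(y)>0$.

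Since $B(x,r)\subset B(y,2r)$ when $|x-y|\le r$, Fubini's theorem gives, for every $K$,
\[
\sum_n\int\frac{\int_{B(y,Kr_n)}D_n}{\mu(B(y,2Kr_n))}\dd\mu(y)\le3 .
\]
So we may fix a $\mu$-Lebesgue point $y$ of $\kappa$ at which $\kappa(y)>0$, Assumption~\ref{as:density} holds, and
\begin{equation}\label{eq:local}
r_n^{-k}\int_{B(y,Kr_n)}D_n\to0\qquad\text{for every }K.
\end{equation}
Up to a dilation and a constant factor, any tangent measure at $y$ is a limit $\nu$ of $\mu_{y,r_n}$ along a subsequence. These blow-ups satisfy $\mu_{y,r}(B(0,t))\le Ct^k$ uniformly, and $0$ is in the support of $\nu$. Rescale all measures in the same way, and divide all noise levels by $r_n$. Along a further subsequence, the rescaled $w_{n+j}^2$ converge vaguely to measures $q_{\rho^j}$ for every $j\ge0$. By \eqref{eq:local}, we may also arrange that both differences in the definition of $D_{n+j}$, rescaled, tend to zero in $L^2_{\rm loc}$ for almost every value of the block variable.

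Now pass to the limit with Lemma~\ref{lem:tail}(ii). With $r=\rho^j$ and all maps defined from $\nu$, for almost all $\rho r<s'<s<r$ we obtain $(\phi_{r,s'})_\#q_r\le p_{s'}$ and
\[
(\phi_{s',\rho r}\circ\phi_{r,s'})_\#q_r=q_{\rho r}=(\phi_{s',\rho r}\circ\phi_{s,s'}\circ\phi_{r,s})_\#q_r .
\]
These relations extend to all $\rho r\le s'\le s\le r$ by continuity. Cancel the bijection $\phi_{s',\rho r}$ and define $q_s=(\phi_{r,s})_\#q_r$. This family satisfies the hypotheses of Lemma~\ref{lem:rigid}, provided $q_1\ne0$.

To check this, work in the rescaled variables with $\chi(x)=e^{-|x|/L}$, $L\ge1$. A step from $\sigma\le1$ to $\sigma'$ changes $\chi$ by at most $CL^{-1}(\sigma-\sigma')e^{|z_\sigma|^2/4}\chi$. By admissibility and Lemma~\ref{lem:tail}(i), it changes the integral of $\chi$ against the admissible measure by at most $CL^{-1}(\sigma-\sigma')\int\chi\dd\mu_{y,r_n}$, where $C$ depends only on $d$. Sum over all later steps and use that $y$ is a Lebesgue point:
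\[
\int\chi\,\E v_n^2\ge\big(\kappa(y)-C/L-o(1)\big)\int\chi\dd\mu_{y,r_n}.
\]
The right side stays bounded away from zero if $L$ is large. Since $\E v_n^2\le w_n\sqrt{p_{r_n}}$, Cauchy--Schwarz gives $\int\chi\dd q_1>0$. Hence $\nu$ is flat, as claimed.

In particular $k(y)$ is an integer almost everywhere on $\{\kappa>0\}$. Restricting $\mu$ to $\{\kappa>0,\ k(y)=j\}$ preserves densities and tangent measures at almost every point of that set. By Lemma~\ref{lem:mm}, $\mu|_{\{\kappa>0\}}$ is rectifiable (the case $j=0$ consists of atoms). Almost surely $\underline q_\infty$ is carried by $\{\kappa>0\}$ and is at most $\mu$. So $1-\TV^*\le\mu(\kappa>0)\le1-\mathsf U(\mu)$.\qed

\subsection{Step 4: proof of part (b)}

Now apply Lemma~\ref{lem:average} with $v_0=\sqrt{q_0}$, so that $\widehat w_n=w_n$. Write $\sigma=r_n$, and let $T=\phi_{\sigma,s'}$ and $T'=\phi_{s,s'}\circ\phi_{\sigma,s}$ be the two possible routes to level $s'$. Cancelling the common last step of the block gives
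\begin{equation}\label{eq:routes}
\E_{s,s'}\big\|T_\#w_n^2-T'_\#w_n^2\big\|_{L^1}\to0.
\end{equation}
We test this against a difference of dual potentials, as in uniqueness proofs for optimal transport. For $t\in\{\sigma,s\}$ let
\[
H_t(x')=\max_x\Big\{-t\log\big(t^{d-k}p_t(x)\big)-\frac{|x-x'|^2}{2(t-s')}\Big\}.
\]
The objective is strictly concave, and its maximizer is $\phi_{t,s'}^{-1}(x')$. Fix $x$ and put $b=T'x-Tx$ and $x_1=\phi_{\sigma,s}(x)$. Then $x-Tx=(\sigma-s')z_\sigma(x)$ and $x_1-Tx=(s-s')z_\sigma(x)$. Using $x$ and $x_1$ as competitors yields
\begin{align*}
H_\sigma(T'x)-H_\sigma(Tx)&\ge\langle z_\sigma(x),b\rangle-\frac{|b|^2}{2(\sigma-s')},\\
H_s(Tx)-H_s(T'x)&\ge-\langle z_\sigma(x),b\rangle+\frac{|b|^2}{2(s-s')} .
\end{align*}
Thus $F=\arctan((H_\sigma-H_s)/\sigma)$ satisfies $F(T'x)\ge F(Tx)$, strictly unless $b=0$. Put $\mathcal J_n=\E_{s,s'}[F\circ T'-F\circ T]\ge0$. By \eqref{eq:routes}, $\int\mathcal J_nw_n^2\to0$.

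Let $\mathcal J^\nu$ be the same function built from a measure $\nu$ with $\sigma=1$. By scaling, $\mathcal J_n(y+r_n\zeta)=\mathcal J^{\mu_{y,r_n}}(\zeta)$. This converges to $\mathcal J^\nu(\zeta)$ whenever $\mu_{y,r_n}\to\nu$.

Suppose that $\mathcal J^\nu$ vanishes on a set of positive volume. Then $z_s(\phi_{1,s}(x))=z_1(x)$ on a set of $(x,s)$ of positive measure, hence everywhere by analyticity. So $\phi_{1,s}$ is the exact flow of $z_s$. The continuity equation $\partial_sp_s+\operatorname{div}(p_sz_s)=0$ shows that $q_s=p_s$ satisfies Lemma~\ref{lem:rigid}, and $\nu$ is flat.

Under our hypothesis, therefore, $\mathcal J^\nu>0$ almost everywhere for every tangent measure at almost every $y$. By compactness of the blow-ups and dominated convergence, for any $\varepsilon_n\downarrow0$,
\[
p_{r_n}(\mathcal J_n\le\varepsilon_n)=\int\gamma_1\big(\mathcal J^{\mu_{y,r_n}}\le\varepsilon_n\big)\dd\mu(y)\to0 .
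\]
Choose $\varepsilon_n$ to decrease so slowly that $\varepsilon_n^{-1}\int\mathcal J_nw_n^2\to0$. Then
\[
\E\big[1-\TV(v_n^2,p_{r_n})\big]\le\int w_n\sqrt{p_{r_n}}\le p_{r_n}(\mathcal J_n\le\varepsilon_n)^{1/2}+\Big(\varepsilon_n^{-1}\int\mathcal J_nw_n^2\Big)^{1/2}\to0 .
\]
This completes the proof.\qed

\section{Discussion}

Metric entropy bounds the cost of sampling at a prescribed resolution. Whether the sampler stays accurate at all resolutions at once is a different question, and under Assumption~\ref{as:density} the trajectory-wise answer is exactly rectifiability.

Several questions remain. The equivalence is proved for $\TV^*$. For the ordinary TV error we prove convergence for all rectifiable data and failure for data without flat tangents, which leaves open the unrectifiable measures that look flat at some arbitrarily small scales. We do not know whether Assumption~\ref{as:density} can be dropped from the converse, whether the converse holds for the deterministic geometric schedule, or whether $\mathsf{Law}(Y_\infty)$ must be singular with respect to purely unrectifiable data. Finally, all results concern exact scores. It would be useful to know how fast score errors must decay with the noise level for the conclusions to survive.

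\appendix
\section{Proof of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) The steps are bijections, so $\underline q_n/q_n$ is constant along trajectories. The largest admissible choice of this ratio is $\min\{1,\inf_n(p_{\sigma_n}/q_n)(Y_n)\}$.

(ii) Take the image at level $\sigma_j$ of the largest admissible measure of the first part, and the largest admissible measure of the second part. Both are at most $p_{\sigma_j}$, so their minimum loses at most the sum of the two missing masses. Its pullback to level $\sigma_0$ is admissible.

(iii) Jensen's inequality gives $\int|z_\sigma|^2p_\sigma\le d$. Hence $\int\sum_n|Y_{n+1}-Y_n|\dd\underline q_0\le\sigma_0\sqrt d$, and the iterates converge. Passing to the limit in $\underline q_n\le p_{\sigma_n}$ gives $\underline q_\infty\le\mu$. Also $\underline q_\infty\le\mathsf{Law}(Y_\infty)$, which proves the last claim.

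(iv) This is the Jensen argument of \cite[Lemma 3]{ty}. Drop the index $n$, and let $W=(X_0-m_\sigma(x))/\sigma$ under the posterior at $x$. Expanding the Gaussian kernels gives
\[
\frac{p_{(1-h)\sigma}(\phi(x))\det\nabla\phi(x)}{p_\sigma(x)}=\det(I+a\Sigma)\ \E\exp\big(a\langle z,W\rangle-(a+a^2/2)|W|^2\big).
\]
By Jensen's inequality and $\log(1+t)\ge t-t^2/2$ for $t\ge0$, the logarithm of this ratio is at least $-\frac{a^2}2(\Tr\Sigma+\Tr\Sigma^2)$. Now use $\Tr\Sigma\le R^2/\sigma^2$, $a\le2h$ and $1-e^{-t}\le t$.\qed

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Let $\lambda^0$ be the projection of $\mu|_\Gamma$ to $\R^k$, and let $\lambda=\lambda^0+g_0(u)\dd u$, which is a probability measure. The Calder\'on--Zygmund decomposition at height $2^{-k}M$ gives $\lambda=f(u)\dd u+\sum_Ib_I$. Here $0\le f\le M$, the $I$ are disjoint dyadic cubes with $\sum|I|\le2^k/M$, and $b_I$ is carried by $I$, has mean zero, and has variation at most $2\lambda(I)$. Off the cubes, $f-g_0$ is the density of the absolutely continuous part of $\lambda^0$. Hence
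\[
G=\{u\notin\textstyle\bigcup_I2I:\ f(u)-g_0(u)\ge2/M\}
\]
captures all but $\varepsilon$ of $\mu_\Gamma$ when $M$ is large.

Put $\widetilde\varphi(v)=\varphi(v,(A(u+\sigma v)-A(u))/\sigma)$, so that $|\widetilde\varphi|+|\nabla\widetilde\varphi|\le Ce^{-|v|}$. Let $\psi_t(v)=t^{-k}(1+|v|/t)^{-k-1}$. Consider a point $x=(u',w')$ of height $\delta>0$. If $\delta\le\sigma$, the mean value theorem gives
\[
\Big|\sigma^{-k}\varphi\Big(\frac{x-y}\sigma\Big)-\int\widetilde\varphi(v)\gamma_\delta(u+\sigma v-u')\dd v\Big|\le C\frac\delta\sigma\psi_\sigma(u-u').
\]
If $\delta>\sigma$, the bound $|x-y|\ge\max(\delta/C,|u-u'|)$ and the mean value theorem for $\gamma_\delta$ give
\[
\sigma^{-k}\Big|\varphi\Big(\frac{x-y}\sigma\Big)\Big|+\Big|\int\widetilde\varphi(v)\big(\gamma_\delta(u+\sigma v-u')-\gamma_\delta(u-u')\big)\dd v\Big|\le C\frac\sigma\delta(\psi_\sigma+\psi_\delta)(u-u').
\]
Integrating in $x$ compares $\int\varphi\dd\mu_{y,\sigma}$ with $\sigma^{-k}\int\widetilde\varphi((u'-u)/\sigma)\dd\lambda(u')-g_\sigma(u)\int\widetilde\varphi$. Next replace $\lambda$ by $f$, using that each $b_I$ has mean zero. The total error is at most
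\[
e_\sigma(u)=C\int_{\delta>0}\min\Big(\frac\delta\sigma,\frac\sigma\delta\Big)(\psi_\sigma+\psi_\delta)(u-u')\dd\mu(x)+C\sum_I\frac{\lambda(I)\operatorname{diam}(I)\,\sigma}{(\sigma+\operatorname{dist}(u,I))^{k+2}} .
\]
This is comparable at comparable scales. Integrate it against $\mathrm du\dd\sigma/\sigma$ over $G\times(0,\infty)$. The first term gives at most $C$. The second gives at most
\[
C\sum_I\lambda(I)\operatorname{diam}(I)\int_{\R^k\setminus2I}\operatorname{dist}(u,I)^{-k-1}\dd u\le C .
\]
Removing a null set from $G$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:expand}}\label{app:expand}

Let $u\in G$ be a Lebesgue point of $f$ and $\nabla A$. Then $L_\sigma$ converges, and for small $\sigma$ we have $\theta_\sigma=f_\sigma-g_\sigma\to f(u)-g_0(u)>0$. Both $\varpi\Xi^f$ and $\varpi\nabla\Xi^A$ tend to zero in $L^2$. The functions $\Xi^A$ are uniformly Lipschitz and vanish at $0$, so they tend to zero locally uniformly. Hence $\alpha_\sigma\to0$. The properties in Lemma~\ref{lem:graph} give $e_\sigma\to0$.

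Write $Jv=(v,L_\sigma v)$, and regard $\Xi^A$ as a vector in the last $d-k$ coordinates. By Lemma~\ref{lem:graph},
\[
e^{\Lambda_\sigma(\zeta)}=\int\varphi_\zeta(Jv+\Xi^A)(\theta_\sigma+\Xi^f)\dd v+O(e_\sigma).
\]
Expand $\varphi_\zeta$ to first order in $\Xi^A$. The remainder is $O(|\Xi^A|^2e^{-|v|^2/3})$ and $\theta_\sigma+\Xi^f$ is bounded, so it contributes $O(\alpha_\sigma^2)$. The cross term $\int\langle\nabla\varphi_\zeta(Jv),\Xi^A\rangle\Xi^f$ is also $O(\alpha_\sigma^2)$, by the duality of $H^{1/2}$ and $H^{-1/2}$, because $\varpi^{-2}\nabla\varphi_\zeta(Jv)$ is bounded and Lipschitz in $v$. What remains is
\[
\frac{\theta_\sigma(2\pi)^{k/2}}{\sqrt{\det J^\top J}}\,e^{|P_\sigma\zeta|^2/2}+\int\varphi_\zeta(Jv)\big(\Xi^f+\theta_\sigma\langle\zeta-Jv,\Xi^A\rangle\big)\dd v .
\]
The same estimates hold for derivatives in $\zeta$. Let $E_\sigma$ be the second term divided by the first, and take logarithms to get \eqref{eq:expand}. Since $\varphi_\zeta(Jv)$ depends on $\zeta$ only through $P_\sigma\zeta$, the function $E_\sigma$ is affine in $P_\sigma^\perp\zeta$.

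Finally, with $t=s/\sigma\in[1/2,1]$,
\begin{equation}\label{eq:Ldot}
s\partial_sL_s=-t^2\int\Xi^A(v)\otimes\nabla\Delta\gamma_t(v)\dd v,
\end{equation}
because $\nabla\Delta\gamma_t$ annihilates affine functions. This holds for every $u$, and the right side is a bounded linear function of $\Xi_\sigma$. As $P_s$ is a smooth function of $L_s$, the last claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{app:envelope}

This is a Plancherel estimate of Dorronsoro type \cite{dor}. Let $F=(f,\nabla A)\in L^2$ and $\Omega(t)=\min(t,1/t)^{1/4}$, and set
\[
\epsilon(\sigma)^2=\int\Omega(\sigma|\xi|)\,|\widehat F(\xi)|^2\dd\xi+\int_{\delta>0}\Omega(\sigma/\delta)\dd\mu .
\]
The two stated properties of $\epsilon$ are immediate. As functions of $u$, the components of $\Xi_\sigma$ are obtained from $f$ and $A$ by the Fourier multipliers
\[
e^{i\sigma\xi\cdot v}-e^{-\sigma^2|\xi|^2/2}\qquad\text{and}\qquad\sigma^{-1}\big(e^{i\sigma\xi\cdot v}-1-i\sigma(\xi\cdot v)e^{-\sigma^2|\xi|^2/2}\big).
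\]
Use Taylor's theorem when $\sigma|\xi|\le1$, and $\|\varpi e^{i\sigma\xi\cdot v}\|_{H^{\pm1/2}}\le C|\sigma\xi|^{\pm1/2}$ otherwise. This gives
\[
\|\widehat\Xi_\sigma(\xi)\|_{\mathbb H}\le C\min\big(|\sigma\xi|,|\sigma\xi|^{-1/2}\big)|\widehat F(\xi)|,
\]
which proves \eqref{eq:lp} and the regularity of $\Xi_\sigma$. Plancherel's theorem likewise shows that $f_\sigma$ and $L_\sigma$ are regular. Next,
\[
[\min(g_\sigma,M)]^2\le M\iint\frac{|g_\sigma(u)-g_\sigma(u')|}{|u-u'|^{k+1/2}}\dd u\dd u'\le C\int_{\delta>\sigma}\delta^{-1/2}\dd\mu\le C\sigma^{-1/2}\epsilon(\sigma)^2,
\]
so $\theta_\sigma$ is regular. By \eqref{eq:Ldot}, the generator $\dot PP-P\dot P$ is regular. The matrices $O_\sigma$ are orthogonal, so Duhamel's formula gives
\begin{equation}\label{eq:hardy}
[O_\sigma]\le C\int_\sigma^1t^{-1/4}\epsilon(t)\frac{\mathrm dt}t\le C\sigma^{-1/4}\epsilon(\sigma).
\end{equation}
Hence $Q_\sigma$ is regular.\qed

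\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

Let $S_n^*=\max_{j\le n}|S_j|$. Both $[S_n]$ and $[S_n^*]$ are at most $\sum_{j<n}h_j[\langle\Psi_j,\Xi_j\rangle]$. As in \eqref{eq:hardy}, this is at most $C\sigma_n^{-1/4}\epsilon(\sigma_n)$.

We use a function of Az\'ema--Yor type \cite{ay}. Let $H$ be smooth and concave, with $H(0)=0$ and $H=1$ on $[t^2,\infty)$. Put
\[
V_n=H(S_n^{*2})+H'(S_n^{*2})(S_n^2-S_n^{*2}).
\]
Then $V_0=0$, $V_n\ge H(S_n^2)\ge0$, and $V_N=1$ if $S_N^*\ge t$. Concavity gives
\[
V_{n+1}-V_n\le H'(S_n^{*2})(S_{n+1}^2-S_n^2)\le2h_n\big\langle H'(S_n^{*2})S_n\Psi_n,\ \Xi_n\big\rangle+C_th_n^2\alpha_n^2 .
\]
The map $(S,S^*)\mapsto H'(S^{*2})S$ is bounded and Lipschitz on $\{|S|\le S^*\}$. So $H'(S_n^{*2})S_n\Psi_n$ is regular, and it lies in $L^2$. By Plancherel's theorem and \eqref{eq:lp} with $\beta=-1/4$ and $\beta=0$, the integral in $u$ of the right side is at most $C_th_n\epsilon(\sigma_n)^2$. Summing over $n$ finishes the proof.\qed

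\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

The maps $\phi_{s,s'}$ commute with the orthogonal projection onto the linear span of the support of $\nu$. After projecting the $q_s$, we may assume that this span is $\R^d$. If $d=0$ there is nothing to prove. Otherwise $\Sigma_1\succ0$, so $m_1$ is a diffeomorphism onto its image.

\emph{Analytic continuation in the step size.} For $\chi(x)=e^{-|x-x_0|^2}$ define
\[
F_s(t)=\int\chi(m_s+tz_s)\dd q_s=\int\chi\big(x+(t-s)z_s(x)\big)\dd q_s(x).
\]
If $t$ stays in a bounded part of the strip $|\operatorname{Im}t|\le1/4$, the analytic continuation of the integrand is at most $e^{-c|x-x_0|^2+|z_s|^2/8}$ in modulus, for some $c>0$. By Lemma~\ref{lem:tail}(i) and $q_s\le p_s$, this bound is uniformly integrable over $s\le1$. So $F_s$ is real analytic on $\R$.

For $s\in(\rho^{j+1},\rho^j]$, both $F_s$ and $F_{\rho^j}$ equal $t\mapsto\int\chi\dd q_t$ on $[\rho^{j+1},s]$, so they coincide on $\R$. By continuity in $s$, this extends to $s=\rho^{j+1}$. Thus $F_s=F_1$ for all $s\le1$. The functions $\chi$ determine a measure, by uniqueness of Laplace transforms. Hence the measures $\pi_t=(m_1+tz_1)_\#q_1$, $t\in\R$, satisfy $\pi_s=q_s$ for $0<s\le1$. Letting $s\to0$ gives $\pi_0\le\nu$. Also $\pi_0=(m_1)_\#q_1$ is absolutely continuous.

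\emph{The measure $\pi_t$ does not depend on $t$.} By the last two facts, for $q_1$-almost every $x$ the blow-ups of $\nu$ at $m_1(x)$, with exponent $d$, converge to a positive multiple of Lebesgue measure. By Lemma~\ref{lem:tail}(ii), $z_s(m_1(x)+sz_1(x))\to0$ as $s\to0$. The set $\{|x|\le K+|z_1(x)|\}$ has finite $q_1$-measure by Lemma~\ref{lem:tail}(i), and it contains $\phi_{1,s}^{-1}(B(0,K))$. Dominated convergence therefore gives $q_s(B(0,K)\cap\{|z_s|>\varepsilon\})\to0$ for all $K$ and $\varepsilon>0$. With uniform integrability, $F_s(t)-F_s(s)\to0$. This means $F_1(t)=F_1(0)$, so $\pi_t=q_1$ for every real $t$.

\emph{Conclusion.} We have shown that $x\mapsto x+tz_1(x)$ preserves $q_1$ for every $t\in\R$. Let $x$ be a Lebesgue point of $q_1$ with positive density. If the symmetric matrix $\nabla z_1(x)$ were nonzero, $I+t\nabla z_1(x)$ would be singular for some $t$. The image of $B(x,r)$ would then have volume $o(r^d)$ and $q_1$-mass at least $cr^d$. This contradicts the local boundedness of $q_1\le p_1$. So $\nabla z_1$ vanishes on a set of positive volume, and everywhere by analyticity. Thus $\log p_1$ is affine, and polynomial growth makes it constant. Taking Fourier transforms in $p_1=\nu*\gamma_1$ shows that $\nu$ is a multiple of Lebesgue measure.\qed

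\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

Let $\mathcal M_n=\E[v_0\mid\xi_0,\dots,\xi_{n-1}]$. The operator $U_{n-1}\cdots U_0$ depends only on $\xi_0,\dots,\xi_{n-1}$, which are independent of $\xi_n$. Hence
\[
\widehat w_n-w_n=\E\big[U_{n-1}\cdots U_0(\mathcal M_{n+1}-\mathcal M_n)\mid\xi_n\big].
\]
Orthogonality of martingale increments gives $\sum_n\E\|\widehat w_n-w_n\|^2\le1$. Since $w_{n+1}=\E[U_n\widehat w_n]$ and $U_n$ is unitary,
\[
\E\|U_n\widehat w_n-w_{n+1}\|^2=\|w_n\|^2-\|w_{n+1}\|^2+\E\|\widehat w_n-w_n\|^2 .
\]
These terms sum to at most $2$.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $f$ be the density, and let $P$ project onto the tangent space at $y$. Near $y$, the manifold is the graph over that space of a function with $A(0)=0$ and $|\nabla A(v)|\le C|v|^\beta$. So, uniformly in $y$ and together with two derivatives in $\zeta$,
\[
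e^{\Lambda_\sigma(\zeta)}=f(y)(2\pi)^{k/2}e^{|P\zeta|^2/2}+O(\sigma^\beta e^{2|\zeta|^2}).
\]
For the leading term alone, \eqref{eq:zeta} and \eqref{eq:ell} give $\ell_1=0$. Hence one halving step from $y+\sigma Z$ has $|\ell_1|\le C\sigma^\beta e^{C|Z|^2}$ whenever this bound is at most one. Its $\TV^*$ is at most $\E\min(1,C\sigma^\beta e^{C|Z|^2})\le C'\sigma^{c'}$ for some $c'>0$. By Lemma~\ref{lem:basic}(ii) and (iii), infinitely many halvings started from $p_s$ give a limit law within $C''s^{c'}$ of $\mu$. Starting instead from the output of \cite{ty} adds at most its TV error, by data processing. Since $s\le2T^{-c_0/2}$, any admissible $c_0\ge2/c'$ works.\qed

\section{Technical lemmas}

\begin{lemma}\label{lem:tail}
(i) For any nonzero measure of polynomial growth, $p_\sigma e^{|z_\sigma|^2/4}\le2^{d/2}p_{\sqrt2\sigma}$.

(ii) Suppose that $\nu_i\to\nu\ne0$ vaguely and $\nu_i(B(0,t))\le C(1+t)^C$ uniformly. Then the associated $p_\sigma$, $z_\sigma$, $\phi_{\sigma,s}$ and $\phi_{\sigma,s}^{-1}$ converge locally uniformly. The images under these maps of a vaguely convergent sequence of measures converge vaguely to the image of its limit.
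\end{lemma}
\begin{proof}
For (i), apply Jensen's inequality to $z_\sigma(x)$, which is the posterior mean of $(x-X_0)/\sigma$. For (ii), the growth bound gives convergence of $p_\sigma$ and its derivatives. The remaining claims follow because the inverse maps are uniformly Lipschitz.
\end{proof}

\begin{lemma}[Marstrand--Mattila]\label{lem:mm}
Let $k$ be a positive integer and let $\mu$ be a Radon measure on $\R^d$. Suppose that, at almost every point, the bounds in Assumption~\ref{as:density} hold with this $k$ and every tangent measure is flat. Then $\mu$ is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional Lipschitz graphs.
\end{lemma}
\begin{proof}See \cite[Chapter 16]{mattila} or \cite[Theorem 5.1]{delellis}.\end{proof}

\end{document}
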